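# Learnability of Substitutable Grammars with Sublinearly Many Arbitrary Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Arbitrary finite exceptions are known to make even the Strictly $k$-Local languages unidentifiable from positive data. We show that a bound like the one in Yang's Tolerance Principle allows a grammar to be learned despite infinitely many arbitrary additions and omissions. Our bases are the context-free languages that are substitutable under a fixed finite typing. Up to every length, the observed language may differ from its base on $\theta(N)$ strings, where $N$ counts its strings up to that length. The function $\theta$ is known, computable and monotone, and satisfies $\theta(2N)=O(\theta(N))$.

If $\theta(N)=o(N)$, as with $N/\ln N$, one learner converges on every text to a grammar that generates only strings of the base and misses $O(\theta(N))$ of them. The implied constant depends on the base. The same holds for $k$-reversible bases. A $(k,\ell)$-substitutable base that is closed under coordination can be recovered exactly on all strings of length at least $k+\ell$. If $\theta(N)=o(\log N)$, all finite augmentations within the bound are exactly identifiable. For substitutable bases over seven or more letters, neither $o(N)$ nor $o(\log N)$ can be relaxed to a positive multiple of $N$ or $\log N$, respectively.

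**Keywords:** identifiability in the limit, exceptions, Tolerance Principle, distributional learning, substitutable languages

## 1. Introduction

Learning in the limit from inaccurate data has a long history, surveyed by Jain et al. (1999). Jain (1994) studies infinitely many inaccuracies of bounded density in a general recursion-theoretic setting. Wu and Heinz (2023) make string extension learners resistant to intrusions, provided that frequencies in the text separate signal from noise. Mehrotra et al. (2025) show that new strings can be generated from a text whose proportion of noise vanishes, although no grammar is identified.

Rowen considers exceptions that belong to the language itself, and so need not be infrequent or late in the text. His conclusions are severe. Arbitrary finite omissions defeat every family with an infinite language. Arbitrary finite augmentations defeat every family in which one language extends another by infinitely many strings. This excludes the Strictly $k$-Local, reversible and substitutable languages.

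Speakers nonetheless acquire grammars with both kinds of exception. English has "by and large," which coordinates a preposition with an adjective, and most of its varieties lack "amn't." Linguists do not usually suppose that a rule can bear any number of such cases. According to the Tolerance Principle (Yang, 2016), a productive rule over $N$ items has at most $N/\ln N$ exceptions. This raises a quantitative question: how many arbitrary exceptions can a family of grammars bear and remain learnable?

In this article, we answer that question for the substitutable context-free languages of Clark and Eyraud (2007), and for their typed generalizations (Yoshinaka, 2008; Kuriyama, 2014). We require a known bound $\theta(N)$ on the exceptions up to every length. We assume nothing about which strings are exceptional, or about order and frequency in the text.

The main result is Theorem 18. For sublinear $\theta$, a learner converges to a grammar that never exceeds the underlying language and misses only $O(\theta(N))$ of its strings. Under Yang's bound, the number of exceptions may be exponential in the length. Theorem 19 gives exact recovery, apart from very short strings, for $(k,\ell)$-substitutable languages closed under coordination. Theorem 20 gives exact identification of finite augmentations, in Rowen's sense, for sublogarithmic $\theta$. Theorems 6 and 7 show that both thresholds are sharp over large enough fixed alphabets. To our knowledge, no earlier positive-data learner for these context-free families has such a guarantee against unboundedly many adversarial exceptions. Section 6 discusses applications and limitations.

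## 2. Preliminaries

Fix a finite alphabet $\Sigma$. Languages are subsets of $\Sigma^+$, since the empty string can simply be memorized. We write $L_{\le n}$ for the set of strings of $L$ of length at most $n$, and put $\#_nL=|L_{\le n}|$. The symbols $-$ and $\triangle$ denote difference and symmetric difference. Context-free grammars may have several start symbols.

A *text* for $K$ is an infinite sequence whose set of entries is $K$. A *learner* is an algorithm that outputs a grammar after each entry. It *converges* to $G$ if all but finitely many of its outputs are $G$. A family is *identifiable in the limit from positive data* if one learner converges to a grammar for $K$ on every text for every member $K$ (Gold, 1967). We need one direction of the characterization in Angluin (1980).

**Theorem 1** *If a family is identifiable in the limit from positive data, then each member $L$ has a telltale set: a finite subset of $L$ that is contained in no member $L'\subsetneq L$.*

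A pair $(l,r)$ of possibly empty strings is a *context* of $u$ in $L$ if $lur\in L$. A string with a context is a *fragment* of $L$. A *typing* is a homomorphism $h$ from $\Sigma^+$ to a finite semigroup, and $h(u)$ is the *type* of $u$. Write $u\equiv v$ if $u$ and $v$ have the same type and the same contexts in $L$. The empty string is related only to itself. This relation is a congruence on $\Sigma^*$.

**Definition 2 (Substitutable; Kuriyama, 2014)** *A language is $h$-substitutable if any two nonempty strings with the same type and a common context are congruent. The family of $h$-substitutable context-free languages is $\mathcal S_h$.*

The constant typing gives Clark and Eyraud's family, in the version that compares nonempty strings. That family is contained in every $\mathcal S_h$. The *window typing* $h_{k,\ell}$ gives each string shorter than $k+\ell$ its own type, and types any other string by its first $k$ and last $\ell$ letters. It yields Yoshinaka's $(k,\ell)$-substitutable languages. Throughout, $h$ is fixed and known to the learner.

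## 3. Formalizing Tolerable Exceptions

**Definition 3 (Tolerance Function)** *A tolerance function is a computable, nondecreasing function $\theta:\mathbb N\to\{1,2,\dots\}$ with $\theta(2N)=O(\theta(N))$. It is sublinear if $\theta(N)=o(N)$.*

Yang's bound is the sublinear tolerance function $\lfloor N/\ln N\rfloor$, given the value $2$ at $N=0,1$. For any tolerance function and any fixed $a$, the ratio $\theta(aN+a)/\theta(N)$ is bounded.

**Definition 4 (Variant)** *A language $K$ is a $\theta$-variant of a base $L$ if*
$$\#_n(K\triangle L)\le\theta(\#_nK)\quad\text{for every }n.$$
*For a family $\mathcal L$, the family $\mathcal L^{+\theta}$ consists of the languages $L\cup F$ such that $L\in\mathcal L$, $F$ is finite, and $L\cup F$ is a $\theta$-variant of $L$.*

The bound must hold at every length. If it were required only eventually, an unbounded $\theta$ would admit all finite modifications of an infinite base, and Rowen's impossibility results would apply.

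A variant need not be recursively enumerable, so in general no grammar describes it exactly. We therefore ask the learner for the rules.

**Definition 5 (Acquisition)** *A learner acquires $\mathcal L$ under $\theta$ if, on every text for every $\theta$-variant of every $L\in\mathcal L$, it converges to a grammar $G$ such that $L(G)\subseteq L$ and, when $L$ is infinite, $\#_n(L-L(G))=o(\#_nL)$.*

Such a learner can also list the inputs that its grammar does not generate. After convergence, the grammar and list together cover every attested exception, and they contain no unattested string outside the base.

We first determine what cannot be done.

**Example 1 (The Prefix Family)** Fix $q\ge2$. For $1\le i\le q$, let $B_i=\mathtt a^i\mathtt b\mathtt a^i\mathtt b\mathtt a^{2q-2i}\mathtt c$. These strings have equal length. For $I\subseteq\{1,\dots,q\}$, let $L_I=\{B_i\mathtt d^m\mid i\in I,\ m\ge0\}$.

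Each $L_I$ is substitutable under the constant typing. To see this, suppose that $lur=B_i\mathtt d^m$, $lvr=B_j\mathtt d^{m'}$ and $l'ur'$ all lie in $L_I$, where $u\ne v$ are nonempty.

- If $i\ne j$, neither $l$ nor $r$ contains $\mathtt b$. Thus $u$ contains $\mathtt b\mathtt a^i\mathtt b$. It follows that $l'=l$, and that $r'$ differs from $r$ only in its number of final $\mathtt d$'s.
- If $i=j$, then $m\neq m'$, so $r\in\mathtt d^*$. Thus $u$ and $v$ end in $\mathtt c$ or $\mathtt d$, and differ only in their numbers of final $\mathtt d$'s.

In both cases, $l'vr'\in L_I$.

**Theorem 6** *If $|\Sigma|\ge4$ and $\theta(N)=\Omega(N)$, no learner acquires $\mathcal S_h$ under $\theta$. This remains true if we require only $\#_n(L\triangle L(G))=o(\#_nL)$ for infinite bases.*

**Proof** Choose $q\ge2$ with $\theta(N)\ge N/q$ for all $N$, and let $K=L_{\{1,\dots,q\}}$. Then $K$ is a $\theta$-variant both of itself and of $L_{\{2,\dots,q\}}$. These bases differ on exactly $\#_nK/q$ strings up to length $n$. The limit grammar on a text for $K$ cannot have vanishing relative error for both. ■

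Indeed, any one of the $q$ prefixes could be the exceptional one. A grammar that stays inside every possible base of this $K$ generates nothing.

Exact identification fails much earlier.

**Theorem 7** *If $|\Sigma|\ge7$ and $\theta(N)=\Omega(\log N)$, then $\mathcal S_h^{+\theta}$ is not identifiable in the limit from positive data.*

**Proof** Choose $q$ with $\theta(N)\ge\log_2(N+1)/q$ for all $N$. Put $L=\mathtt c\{\mathtt a,\mathtt b\}^*\mathtt d$ and $T=\mathtt e(\mathtt f^q)^*\mathtt g$.

Both $L$ and $L\cup T$ are substitutable under the constant typing. A string that has the empty context has no other context. Any other context determines which of the two alphabets its filler uses, which end markers the filler contains, and its number of $\mathtt f$'s modulo $q$. These data determine all contexts of the filler.

For $n\ge1$ we have $\#_nL=2^{n-1}-1$, and so $\#_nT=\lceil(n-1)/q\rceil\le\theta(\#_nL)$. Hence $\mathcal S_h^{+\theta}$ contains $L\cup T$ and every $L\cup T_{\le m}$. Thus $L\cup T$ has no telltale set, and Theorem 1 applies. ■

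## 4. Unambiguity and Growth

Exceptions are counted as strings, but our argument will count derivation trees. This section supplies the auxiliary facts that connect the two counts.

### 4.1. Unambiguity

The following argument is in the spirit of the triangulation method of Muller and Schupp (1983).

Fix a nonempty $L\in\mathcal S_h$. Let the *norm* $\|x\|$ be the least length of a string congruent to $x$. Then $\|xy\|\le\|x\|+\|y\|$. Call $x$ *tight* if $|x|=\|x\|$. Factors of tight strings are tight.

Each context admits only finitely many congruence classes. This has two consequences.

**(a)** There is a nondecreasing $f$, with $f(d)\ge d$, such that $\|x\|\le f(d)$ whenever $pxq$ is a fragment and $\|p\|,\|q\|,\|pxq\|\le d$. Indeed, we may take $p$ and $q$ tight, and fix a context $(l_z,r_z)$ for each fragment $z$ of length at most $d$. Then $x$ has one of the finitely many contexts $(l_zp,qr_z)$.

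**(b)** Fix a grammar for $L$ in Chomsky normal form. There is a $c\ge1$ such that every constituent of every parse has norm at most $c$. This is because the yields of a useful nonterminal share a context.

Put $R=f(f(2c))+1$. The *greedy factorization* of a nonempty string is $x=x_1\cdots x_s$, where $x_i$ is the longest prefix of $x_i\cdots x_s$ with norm at most $R$. Appending a letter increases the norm by at most one, so $\|x_i\|=R$ for $i<s$. Together with maximality, this gives
$$\|x_i\cdots x_j\|\ge R\qquad(i\le j<s).\tag{1}$$

**Lemma 8** *If $lxr\in L$, the greedy factorization of $x$ has at most $|l|+|r|+1$ blocks.*

**Proof** Choose a tight $z_j\equiv x_j$ for each $j<s$. Fix $i<s$, and take a parse of
$$l\,z_1\cdots z_i\,x_{i+1}\cdots x_s\,r\in L.$$
Consider the letter of $z_i$ that is followed by exactly $c$ letters of $z_i$. Let $Y$ be the largest constituent that contains this letter and lies inside $z_i$. Tightness gives $|Y|\le c$. Since $x_s$ is nonempty, $Y$ has a parent $P$, and $P$ does not lie inside $z_i$. We use $P$ to assign a label to $i$.

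*Case 1: $Y$ is a left child.* Then $P=d_iy$, where $d_i$ is a suffix of $z_i$ with $c<|d_i|\le2c$, and $y$ is nonempty. If $y$ were a prefix of $x_{i+1}\cdots x_s$, we would have $\|x_iy\|\le R-|d_i|+c<R$, against the maximality of $x_i$. So some nonempty prefix $r'$ of $r$ satisfies
$$\|d_ix_{i+1}\cdots x_sr'\|\le c.$$
Give $i$ the right label $r'$.

*Case 2: $Y$ is a right child.* Then $P$ begins before $z_i$ and ends within $c$ letters of the end of $z_i$. So $\|yz_i\|\le2c$ for some nonempty suffix $y$ of $lz_1\cdots z_{i-1}$.

Suppose that $yz_i=y'z_{j+1}\cdots z_i$, with $j<i$ and $y'$ a nonempty suffix of $z_j$. If $|y'|\ge2c$, then $\|x_j\cdots x_i\|\le R$, against the maximality of $x_j$. If $|y'|<2c$, then (a) gives $\|x_{j+1}\cdots x_i\|\le f(2c)$, against (1). So some nonempty suffix $l'$ of $l$ satisfies
$$\|l'x_1\cdots x_i\|\le2c.$$
Give $i$ the left label $l'$.

Now let $i<j<s$. If they have the same left label, (a) gives $\|x_{i+1}\cdots x_j\|\le f(2c)$. If they have the same right label $r'$, (a) first gives $\|x_{j+1}\cdots x_sr'\|\le f(2c)$, and then gives $\|x_{i+1}\cdots x_j\|\le f(f(2c))$. Both conclusions contradict (1). The labels are therefore distinct, so $s-1\le|l|+|r|$. ■

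**Lemma 9** *Every nonempty $L\in\mathcal S_h$ has an unambiguous grammar in Chomsky normal form, without useless nonterminals, in which the yields of each nonterminal have a single type.*

**Proof** Suppose that $x$ has greedy factorization $x_1\cdots x_s$, and let $a$ be a letter. To obtain the greedy factorization of $xa$, take the least $i$ with $\|x_i\cdots x_sa\|\le R$ and make $x_i\cdots x_sa$ one block. If there is no such $i$, append the block $a$.

The fragments of norm at most $R$ fall into finitely many classes. So there is an $e$ such that each has a context of total length at most $e$. When $xa$ is a fragment, Lemma 8, applied to $x_i\cdots x_s$, shows that the update merges at most $e+2$ old blocks.

Consider a deterministic pushdown automaton that stores a tight representative of each block as one stack symbol. It performs this update on the top $e+2$ symbols, using a finite table. Its stack is always congruent to the input read. On prefixes of strings of $L$, the stack represents the greedy factorization. Strings of $L$ have norm at most $c$, so the automaton recognizes $L$ by accepting when its stack is a single block belonging to $L$.

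Deterministic context-free languages are unambiguous (Ginsburg and Greibach, 1966). Conversion to Chomsky normal form preserves unambiguity. So do splitting each nonterminal by the type of its yield and removing useless nonterminals. ■

### 4.2. Growth

We use two published results. The length generating function of an unambiguous context-free language is algebraic (Chomsky and Schützenberger, 1963). Also, if $\sum a_nz^n$ is algebraic over $\mathbb Q(z)$, analytic at $0$, and not a polynomial, then
$$a_n=\beta^nn^\alpha\Big(\sum_{i=1}^pC_i\omega_i^n+o(1)\Big),$$
where $\beta>0$, $\alpha$ is rational, $p\ge1$, the $C_i$ are nonzero, and the $\omega_i$ are distinct numbers of modulus one (Flajolet, 1987, Theorem D).

**Lemma 10** *Let $L$ be a nonempty unambiguous context-free language, and fix $b\ge0$. Then $\#_{m+b}L=O(\#_mL)$. If $\theta$ is sublinear, there is a constant $C$ such that, for every $\theta$-variant $K$ of $L$ and every $m$,*
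$$\theta(\#_{m+b}K)\le C\theta(\#_mL)\quad\text{and}\quad\theta(\#_mL)\le C\theta(\#_mK).$$

**Proof** Apply the expansion to $a_n=\#_nL$. The Vandermonde matrix $(\omega_i^{-j})$, with $0\le j<p$, is invertible. The vector $(C_i\omega_i^n)_i$ has a Euclidean norm independent of $n$. So there is a $\delta>0$ such that, for every $n$, some $j<p$ has $|\sum_iC_i\omega_i^{n-j}|\ge\delta$. Since $a_n\ge a_{n-j}$, it follows that $a_n=\Theta(\beta^nn^\alpha)$. This proves the first claim.

Choose $N_0$ with $\theta(N)\le N/2+N_0$ for all $N$. Every $\theta$-variant then satisfies
$$\#_mK\le2\#_mL+2N_0\quad\text{and}\quad\#_mL\le2\#_mK+N_0.$$
The remaining claims follow from the first and from the boundedness of $\theta(aN+a)/\theta(N)$. ■

## 5. Learning Strategies

### 5.1. Tolerant Merging

Clark and Eyraud's learner identifies two substrings as soon as they share a context, so one exception can mislead it permanently. We instead demand more evidence than the exceptions could supply. Counting evidence before merging is familiar from automaton inference (Lang et al., 1998). The difficulty here is to prove that enough evidence survives every tolerable set of omissions.

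**Definition 11 (Tolerant Merging)** *Given a set of strings $S$ and $n\ge1$, let $U$ consist of the nonempty factors of strings in $S_{\le n}$, together with the first $n$ nonempty strings in length-lexicographic order. Start with equality as the equivalence relation $\approx$ on $U$. Apply these rules, in a fixed order, until neither changes it.*

- **(M1)** *If $u\approx u'$, $v\approx v'$ and $uv,u'v'\in U$, merge the classes of $uv$ and $u'v'$.*
- **(M2)** *Let $A$ and $B$ be classes of the same type. An $m$-witness for them is a pair $(lur,lvr)$ of strings in $S_{\le m}$, with $u\in A$ and $v\in B$. Merge $A$ and $B$ if, for some $m\le n$, they have more than $\theta(\#_mS)$ $m$-witnesses of which no two share a string.*

*The grammar $G_n(S)$ has the final classes $[u]$ as nonterminals. Its productions are $[a]\to a$ for letters $a\in U$, and $[uv]\to[u][v]$ for $uv\in U$ with $u,v$ nonempty. A class is a start symbol if, for some $m\le n$, it contains more than $\theta(\#_mS)$ strings of $S_{\le m}$.*

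The set $U$ is closed under nonempty factors, and both rules keep each class within one type. The grammar depends only on $n$ and $S_{\le n}$. There are fewer than $|U|$ merges, and (M2) is a maximum matching problem (Edmonds, 1965). So, apart from evaluating $\theta$, the construction takes time polynomial in $n$ and the total length of $S_{\le n}$.

For the remaining lemmas, $K$ is a $\theta$-variant of $L\in\mathcal S_h$, and $U$ and $\approx$ are those of $G_n(K)$.

**Lemma 12** *For every $n$, $L(G_n(K))\subseteq L$.*

**Proof** We show that $u\approx v$ implies $u\equiv v$ throughout the construction. Rule (M1) preserves this because $\equiv$ is a congruence. For (M2), at most $\theta(\#_mK)$ strings of $K_{\le m}$ lie outside $L$. So one of the disjoint witnesses has both its strings in $L$, and substitutability applies.

By induction on derivations, every string derived from $[u]$ is congruent to $u$. Finally, each start class contains a string of $L$, by the same count. ■

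**Lemma 13** *Let $u,v\in U$ have the same type, and let $m\le n$. Let $W$ be a set of pairs $(lu'r,lv'r)$ of strings in $L_{\le m}$, where $l,r,u',v'$ may vary with the pair. Suppose that:*

1. *no string is first in two pairs, or second in two pairs;*
2. *whenever both strings of a pair lie in $K$, we have $u'\approx u$ and $v'\approx v$.*

*If $|W|>5\theta(\#_mK)$, then $u\approx v$.*

**Proof** Put $t=\theta(\#_mK)$. Omitted strings affect at most $2t$ pairs, so more than $3t$ pairs are $m$-witnesses for $[u]$ and $[v]$. Each shares a string with at most two others. A greedy selection gives more than $t$ disjoint witnesses. If $[u]\ne[v]$, rule (M2) would still apply. ■

It matters that (M2) counts witnesses for whole classes.

**Example 2 (The Nested Language)** The substitutable language $\{\mathtt a^i\mathtt c\mathtt b^j\mathtt d\mathtt e^i\mid i,j\ge0\}$ has $\Theta(m^2)$ strings up to length $m$. If two substrings share a context and have different numbers of $\mathtt a$'s, each must contain a factor $\mathtt c\mathtt b^j\mathtt d$. A fixed pair of this kind therefore has only $O(m)$ witnesses, which is eventually far below Yang's bound. However, once $\mathtt b$ and $\mathtt{bb}$ are merged, (M1) pools the evidence from different values of $j$. The classes of $\mathtt{cbd}$ and $\mathtt{acbde}$ then have $\Theta(m^2)$ witnesses.

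We next show that such pooling recovers every rule that is used substantially more often than the tolerance allows exceptions to occur.

### 5.2. Loops

Assume that $L$ is nonempty, and fix a grammar as in Lemma 9. A *tree* is a derivation tree $\tau$ with a terminal yield $y(\tau)$ and any nonterminal at its root. It is *complete* if its root is a start symbol. It is *simple* if no nonterminal repeats along a path. There are finitely many simple trees. We remove repetitions from the bottom up, much as in proofs of Parikh's (1966) theorem.

**Definition 14 (Reduction)** *The reduction $\bar\tau$ of a tree $\tau$ is a simple tree with the same root label. If $\tau=X(a)$, put $\bar\tau=\tau$. If $\tau=X(\tau_1,\tau_2)$, put $\tau^*=X(\bar\tau_1,\bar\tau_2)$.*

- *If $\tau^*$ is simple, put $\bar\tau=\tau^*$.*
- *Otherwise, call $\lambda=\tau^*$ a loop, and say that the root of $\tau$ uses $\lambda$. The loop has a proper subtree with root $X$. Fix one such occurrence $\lambda'$, depending only on $\lambda$, and put $\bar\tau=\lambda'$.*

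We will use three immediate properties.

- **(P1)** A simple tree is its own reduction and uses no loop.
- **(P2)** Replacing a subtree by one with the same reduction changes neither the reductions nor the loops used at the nodes outside it.
- **(P3)** Every subtree of $\bar\tau$ is the reduction of a subtree of $\tau$. This follows by induction, because proper subtrees of $\bar\tau$ are subtrees of $\bar\tau_1$ or $\bar\tau_2$.

An *item* is a loop or a simple complete tree. Let $J$ be the number of items, which is finite, and let $b$ bound the lengths of their yields. A string of $L$ *uses* the reduction of its unique parse, together with the loops used at the nodes of that parse.

Choose $n_1$, independently of $K$, so that $U$ contains the yields of all simple trees and loops when $n\ge n_1$. For such $n$, call a loop $\lambda$ *learned* if $y(\lambda)\approx y(\lambda')$. Call a simple complete tree $\sigma$ *learned* if $[y(\sigma)]$ is a start symbol.

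**Lemma 15** *Let $n\ge n_1$.*

1. *If $\tau$ uses only learned loops, then $[y(\bar\tau)]$ derives $y(\tau)$. If also $y(\tau)\in U$, then $y(\tau)\approx y(\bar\tau)$.*
2. *If $\tau=X(\tau_1,\tau_2)$, both $\tau_i$ use only learned loops, and $y(\tau)\in U$, then $y(\tau)\approx y(\tau^*)$.*

*In particular, $G_n(K)$ generates every string of $L$ that uses only learned items.*

**Proof** We use induction on $\tau$. The case $X(a)$ is immediate.

For the second claim, both $y(\tau_i)$ lie in $U$. So $y(\tau_i)\approx y(\bar\tau_i)$, and (M1) applies.

For the first claim, we have $y(\tau^*)\approx y(\bar\tau)$, because $\tau^*$ is either $\bar\tau$ or a learned loop. Hence $[y(\bar\tau)]\to[y(\bar\tau_1)][y(\bar\tau_2)]$ is a production. The induction hypothesis and the second claim finish the proof. ■

The next lemma is the central step. It turns each parse that uses an unlearned loop into evidence for the first such loop, and it does so injectively.

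**Lemma 16** *If $n\ge n_1$ and $m+b\le n$, at most $5J\,\theta(\#_{m+b}K)$ strings of $L_{\le m}$ use an unlearned item.*

**Proof** Call a node *bad* if it uses an unlearned loop. Order the nodes of a tree in left-to-right postorder. For an unlearned loop $\lambda$, let $\mathcal T_\lambda$ be the set of complete trees, with yields of length at most $m$, whose first bad node uses $\lambda$.

Take $\tau\in\mathcal T_\lambda$. The tree $\lambda'$ is a subtree of the reduction of a child of the first bad node. By (P3), we can choose a subtree $\kappa$ strictly below that node with $\bar\kappa=\lambda'$. Let $\lambda[\kappa]$ be the result of replacing the distinguished occurrence of $\lambda'$ in $\lambda$ by $\kappa$. Replace $\kappa$ in $\tau$ by $\lambda[\kappa]$, and call the result $\tau^+$. This is a complete tree whose yield has length at most $m+b$.

We claim that the first bad node of $\tau^+$ is the root of the inserted tree $\lambda[\kappa]$. The nodes before that root are of three kinds:

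- nodes to the left of $\lambda[\kappa]$;
- nodes of $\kappa$;
- the other non-root nodes of $\lambda[\kappa]$.

Nodes of the first two kinds have unchanged subtrees, and they preceded the first bad node of $\tau$. Nodes of the third kind use no loop, by (P1) and (P2), because proper subtrees of $\lambda$ are simple. The root itself uses $\lambda$, by (P2). This proves the claim.

We can therefore recover $\tau$ from $\tau^+$ by finding the first bad node and undoing the insertion there. So $\tau\mapsto\tau^+$ is injective on $\mathcal T_\lambda$. By unambiguity, the pairs
$$\big(y(\tau),y(\tau^+)\big)=\big(l\,y(\kappa)\,r,\ l\,y(\lambda[\kappa])\,r\big)$$
are distinct and satisfy the first condition of Lemma 13.

If both strings of such a pair lie in $K$, both middle factors lie in $U$. Lemma 15 then gives $y(\kappa)\approx y(\lambda')$ and $y(\lambda[\kappa])\approx y(\lambda)$. The strings $y(\lambda')$ and $y(\lambda)$ have the same type, being yields of one nonterminal. Since $\lambda$ is unlearned, Lemma 13 gives
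$$|\mathcal T_\lambda|\le5\theta(\#_{m+b}K).$$

It remains to count the strings of $L_{\le m}$ that use only learned loops and reduce to a given unlearned $\sigma$. By Lemma 15, those in $K$ belong to $[y(\sigma)]$. This class is not a start symbol, so there are at most $\theta(\#_mK)$ of them. At most $\theta(\#_mK)$ more lie outside $K$. Summing over the items proves the lemma. ■

Now let $\theta$ be sublinear, and take $C$ from Lemma 10 for this $b$. For an item $\rho$, let $L^\rho$ be the set of strings that use it. Call $\rho$ *rare* if
$$\#_mL^\rho\le5JC\,\theta(\#_mL)\quad\text{for every }m,$$
and *common* otherwise. Let $L^\circ$ be the set of strings of $L$ that use only common items. These notions do not depend on $K$.

**Lemma 17** *We have $\#_m(L-L^\circ)\le5J^2C\,\theta(\#_mL)$ for all $m$. There is an $n_0$, independent of $K$, such that for every $n\ge n_0$, all common items are learned and*
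$$L^\circ\subseteq L(G_n(K))\subseteq L.$$

**Proof** The first claim follows by summing over the rare items. For each common $\rho$, choose an $m_\rho$ at which the inequality defining rarity fails. Let $n_0$ exceed $n_1$ and every $m_\rho+b$. If a common $\rho$ were unlearned at some $n\ge n_0$, Lemmas 16 and 10 would give that inequality at $m_\rho$. The inclusions now follow from Lemmas 15 and 12. ■

### 5.3. Acquiring the Base

The learner knows neither $n_0$ nor whether it has seen all of $K_{\le n}$. It selects $n$ by testing how much data each grammar leaves unexplained.

**Theorem 18** *For every typing $h$ and every sublinear tolerance function $\theta$, some learner acquires $\mathcal S_h$ under $\theta$. On any text for a $\theta$-variant $K$ of $L\in\mathcal S_h$, it converges to a context-free grammar $G$ with*
$$L(G)\subseteq L\quad\text{and}\quad\#_m(L-L(G))\le D\,\theta(\#_mK)\quad\text{for all }m,$$
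*where $D$ depends only on $L$, $h$ and $\theta$. Each guess depends only on the set of strings seen. Apart from evaluating $\theta$, it is computed in time polynomial in their total length.*

**Proof** Let $S$ be the set seen so far. Say that $j\ge1$ *passes* if
$$\#_m\big(S-L(G_j(S))\big)\le j\,\theta\big(\#_mL(G_j(S))\big)\tag{2}$$
for every $m$ with $(|\Sigma|+1)^m\le|S|$. Output $G_j(S)$ for the least passing $j$. The value $j=|S|$ always passes. Each instance of (2) requires parsing at most $|S|$ strings, which gives the time bound.

If $K$ is finite, then $L$ is finite and eventually $S=K$. Lemma 12 then gives the result with $D=|L|$. Assume from now on that $K$ is infinite, so that $L$ is infinite as well.

Call $j$ *good* if (2) holds for every $m$, with $K$ in place of $S$. For each fixed $j$, eventually $S_{\le j}=K_{\le j}$, and so $G_j(S)=G_j(K)$. From then on, a good $j$ always passes. Any other $j$ eventually fails permanently. Hence, if a good $j$ exists, the learner converges to $G_j(K)$ for the least one.

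For $j\ge n_0$, Lemmas 10 and 17 give
$$\#_m\big(K-L(G_j(K))\big)\le\theta(\#_mK)+\#_m(L-L^\circ)\le C_1\theta(\#_mL).$$
Lemma 17 and sublinearity also give $\#_mL\le2\#_mL^\circ+C_2$. Therefore
$$\theta(\#_mL)\le C_3\theta(\#_mL^\circ)\le C_3\theta\big(\#_mL(G_j(K))\big).$$
These constants are independent of $K$, $j$ and $m$. So $j_0=\max(n_0,\lceil C_1C_3\rceil)$ is good.

Let $G$ be the limit grammar. Lemma 12 gives $L(G)\subseteq L$. Since $G=G_j(K)$ for a good $j\le j_0$,
$$\#_m(L-L(G))\le\#_m(L-K)+\#_m(K-L(G))\le\theta(\#_mK)+j_0\theta(\#_mL).$$
By Lemma 10, this is at most $D\theta(\#_mK)$ for a suitable $D$, and it is $o(\#_mL)$. ■

### 5.4. Exact Identification

The learner may leave rare constructions to be memorized. We give two conditions under which this loss becomes finite.

Say that $L$ is *closed under coordination* if $LxL\subseteq L$ for some $x\in\Sigma^*$. The string $x$ plays the role of "and," and the learner need not know it.

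**Theorem 19** *Let $\theta$ be a sublinear tolerance function. Let $\mathcal C$ be the family of nonempty $(k,\ell)$-substitutable context-free languages that are closed under coordination. Some learner, on every text for every $\theta$-variant of every $L\in\mathcal C$, converges to a grammar $G$ such that $L(G)\subseteq L$ and $L(G)$ contains every string of $L$ of length at least $k+\ell$. Moreover, $\mathcal C^{+\theta}$ is identifiable in the limit from positive data.*

**Proof** Use the window typing, and call a string *long* if it has length at least $k+\ell$. The base $L$ and its variant $K$ are infinite. Lemma 10 has the following consequence.

$(\ast)$ If $\#_m(L-L')=o(\#_mL)$ and $pLq\subseteq L$, then $pwq\in L'$ for all but $o(\#_mL)$ strings $w\in L_{\le m}$.

We first show that $G_n(K)$ generates all long strings of $L$ once $n$ is large. Suppose that $u$ and $v$ have the same type and share a context $(l,r)$ in $L$. There are $\#_mL$ pairs
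$$(lurxw,\ lvrxw),\qquad w\in L_{\le m},$$
and their lengths exceed $m$ by at most a constant. By sublinearity and Lemmas 10 and 13, $u\approx v$ for all large $n$. In particular, every loop is eventually learned.

Let $\sigma$ be a simple complete tree with a long yield $u$. By $(\ast)$, some string $uxwxu$ lies in $L^\circ$. This string has the type of $u$, and so does the yield of its reduction $\sigma'$. The item $\sigma'$ is common, so it is eventually learned. Also, $u$ and $y(\sigma')$ share the empty context, so eventually $u\approx y(\sigma')$. Thus $\sigma$ is eventually learned. Reduction preserves types, so long strings have reductions with long yields. Lemma 15 now gives the claim.

Call a language $L'$ *saturated* if $u\in L'$ whenever some $v\in L'$ has the type of $u$ and shares a context with $u$ in $L'$. For large $n$, the language $L(G_n(K))$ is saturated. Indeed, such a $u$ lies in $L$ by substitutability, and it is either long or equal to $v$.

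Modify the learner of Theorem 18 so that it also rejects $j$ if the strings of length at most $|S|$ exhibit a failure of saturation in $L(G_j(S))$. If no $j\le|S|$ survives, it outputs a grammar for the empty language. It then converges to $G=G_j(K)$ for the least good $j$ whose language is saturated. As before, $L(G)\subseteq L$ and $\#_m(L-L(G))=o(\#_mL)$.

Let $u\in L$ be long. By $(\ast)$, there is a string $v=uxwxu\in L(G)$. Applying $(\ast)$ twice more gives a single $w'$ with $uxw',vxw'\in L(G)$. Saturation now gives $u\in L(G)$.

Finally, suppose that $K$ is a finite augmentation of $L$. Then $L(G)\subseteq K$, and $K-L(G)$ is finite. Adding the list $S-L(G)$ to each guess gives a learner that converges to a grammar for $K$. ■

For $k=\ell=0$, the base is thus recovered exactly, despite infinitely many exceptions of both kinds. Without coordination, we obtain the counterpart of Theorem 7.

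**Theorem 20** *If a tolerance function satisfies $\theta(N)=o(\log N)$, then $\mathcal S_h^{+\theta}$ is identifiable in the limit from positive data, for every typing $h$.*

**Proof** Let $K=L\cup F$ be the target. If $L$ is empty, put $L^\circ=\emptyset$ and $n_0=1$.

Otherwise, each $L^\rho$ is context-free, because nonterminals can be annotated with the reduction and the set of loops used below them. By the pumping lemma, an infinite $L^\rho$ has $\#_mL^\rho=\Omega(m)$. But $\theta(\#_mL)\le\theta((|\Sigma|+1)^m)=o(m)$. So $L^\rho$ is finite for every rare $\rho$. In either case, $K-L^\circ$ is finite.

On data $S$, choose the least $j\ge1$ with $|S-L(G_j(S))|\le j$. Output $G_j(S)$ together with the list $S-L(G_j(S))$. For each $j$, the outcome of this test eventually stabilizes. It stabilizes to success when $j\ge\max(n_0,|K-L^\circ|)$. Hence the chosen grammar stabilizes to some $G=G_j(K)$, and the list stabilizes to the finite set $K-L(G)$. Since $L(G)\subseteq L\subseteq K$, the final hypothesis generates exactly $K$. ■

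## 6. Discussion

For substitutable bases over seven or more letters, there are two thresholds. By Theorems 7 and 20, exact identification of finite augmentations survives $o(\log N)$ exceptions and fails at $\Omega(\log N)$. By Theorems 6 and 18, acquisition of the base survives $o(N)$ exceptions and fails at $\Omega(N)$.

### 6.1. Omissions and Augmentations

Rowen's result on omissions concerns learning which strings are missing. That remains impossible: an infinite $L$ has no telltale set against the languages $L-\{w\}$. Our results show that omissions need not prevent learning the rules. A tolerable set of omissions cannot hide a common construction, and a tolerable set of augmentations cannot establish a false one. The learner fills gaps without detecting them.

### 6.2. Applications to Familiar Families

Any finite family of regular languages lies in a single $\mathcal S_h$, where $h$ is the product of their syntactic homomorphisms. So Theorems 18 and 20 cover the Strictly $k$-Local, Strictly $k$-Piecewise and Tier-based Strictly $k$-Local languages for each $k$. A small change also covers the reversible languages.

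**Corollary 21** *For each $k$, Theorems 18 and 20 hold with the $k$-reversible languages in place of $\mathcal S_h$.*

**Proof** Angluin (1982) characterizes the $k$-reversible languages among the regular ones as follows: if $u_1vw,u_2vw\in L$ and $|v|=k$, then $u_1v$ and $u_2v$ have the same continuations.

Prefix every string with a new marker $\rtimes$, which preserves the relation of being a $\theta$-variant. Use the typing $h_{1,k}$, and allow (M2) only for classes whose strings begin with $\rtimes$. Angluin's characterization then proves Lemma 12.

In place of Lemma 9, take a deterministic automaton for $L$ with initial state $p_0$. Use the productions $X_{p_0}\to\rtimes$ and $T_a\to a$, and the production $X_q\to X_pT_a$ for each transition from $p$ to $q$ on $a$. The final states supply the start symbols. Split this unambiguous grammar by types and remove useless nonterminals.

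Every loop has a root of the form $X_q$. So Lemma 16 invokes (M2) only for strings beginning with $\rtimes$. The remaining arguments make no further use of substitutability. Finally, erase $\rtimes$ from the output grammar. ■

### 6.3. Linguistic Applications

Yang derives his bound from processing time. A distinctive feature of it is that the tolerable proportion of exceptions falls as $N$ grows. Theorems 6 and 18 give an independent reason for that feature in the present model: every sublinear tolerance function permits acquisition, and no fixed positive proportion does. They do not single out $N/\ln N$ among the sublinear functions. Our $N$ also counts strings by length, whereas Yang's counts the items in a learner's vocabulary.

### 6.4. Further Theoretical Work

The polynomial bound in Theorem 18 concerns the time taken by each guess. We have not bounded the amount of data needed, and $D$ and $n_0$ may be very large in terms of the target grammar.

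Two other questions remain open here. With a proportion $\varepsilon$ of exceptions, can a learner that is allowed to overgenerate achieve error $O(\varepsilon)$, with a constant independent of the base? And does the insertion argument of Lemma 16 extend to mildly context-sensitive grammars?

## References

Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45(2):117–135, 1980.

Dana Angluin. Inference of reversible languages. *Journal of the ACM*, 29(3):741–765, 1982.

Noam Chomsky and Marcel-Paul Schützenberger. The algebraic theory of context-free languages. In *Computer Programming and Formal Systems*, pages 118–161. North-Holland, 1963.

Alexander Clark and Rémi Eyraud. Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research*, 8:1725–1745, 2007.

Jack Edmonds. Paths, trees, and flowers. *Canadian Journal of Mathematics*, 17:449–467, 1965.

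Philippe Flajolet. Analytic models and ambiguity of context-free languages. *Theoretical Computer Science*, 49:283–309, 1987.

Seymour Ginsburg and Sheila Greibach. Deterministic context free languages. *Information and Control*, 9(6):620–648, 1966.

E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

Sanjay Jain. Program synthesis in the presence of infinite number of inaccuracies. In *Algorithmic Learning Theory*. Springer, 1994.

Sanjay Jain, Daniel Osherson, James Royer, and Arun Sharma. *Systems That Learn*, second edition. MIT Press, 1999.

Takayuki Kuriyama. Distributional learning of context-free languages under fixed finite-semigroup typing. arXiv:1409.6247, first version 2014.

Kevin Lang, Barak Pearlmutter, and Rodney Price. Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm. In *International Colloquium on Grammatical Inference*, pages 1–12. Springer, 1998.

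Anay Mehrotra, Grigoris Velegkas, Xifan Yu, and Felix Zhou. Language generation with infinite contamination. arXiv:2511.07417, 2025.

David Muller and Paul Schupp. Groups, the theory of ends, and context-free languages. *Journal of Computer and System Sciences*, 26(3):295–310, 1983.

Rohit Parikh. On context-free languages. *Journal of the ACM*, 13(4):570–581, 1966.

Jacob Rowen. Learnability of grammars with arbitrary finite exceptions. Stony Brook University.

Katherine Wu and Jeffrey Heinz. String extension learning despite noisy intrusions. In *International Conference on Grammatical Inference*, PMLR 217, pages 80–95, 2023.

Charles Yang. *The Price of Linguistic Productivity*. MIT Press, 2016.

Ryo Yoshinaka. Identification in the limit of $k,l$-substitutable context-free languages. In *International Colloquium on Grammatical Inference*, pages 266–279. Springer, 2008.
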